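\documentclass[reqno]{amsart}
\usepackage{amsfonts, amsmath, amsthm, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\CT}{\operatorname{CT}}
\newcommand{\supp}{\operatorname{supp}}

\title[Triangle inequalities for multivariate Jacobi polynomials]{Triangle inequalities for the product formula of multivariate Jacobi polynomials at arbitrary temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The $\beta$-Jacobi processes with $N$ particles depend on an inverse temperature $\kappa>0$ and on parameters $p,q>N-1$. Their eigenfunctions, the Heckman-Opdam polynomials of type $BC_N$, satisfy a product formula with a distributional kernel. We prove that, for all these parameters, the kernel is supported by the doubled principal angles between three $N$-dimensional subspaces of $\mathbb C^{3N}$. If $q-p$ is an integer $m\ge0$, then $\mathbb C^{3N}$ can be replaced by $\mathbb C^{2N+m}$ for all $\kappa$ and $p$, so that all multiplicative Horn inequalities of $U(2N+m)$ hold. Both bounds give the exact support for almost all parameters in the respective family. They are derived from a selection rule for a family of multivariable $q$-Racah polynomials.
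\end{abstract}

\maketitle

\section{Introduction}

Let $N\ge1$. In angular coordinates, a $\beta$-Jacobi process $(X_t)_{t\ge0}$ is a diffusion on the alcove
$$\mathbb A:=\{x\in\mathbb R^N:\ \pi\ge x_1\ge\ldots\ge x_N\ge0\}.$$
It depends on an inverse temperature $\kappa=\beta/2>0$ and on parameters $p,q>N-1$. Its eigenfunctions are the Heckman-Opdam Jacobi polynomials $R_\lambda$, normalized by $R_\lambda(0)=1$. For $\kappa=\frac12,1,2$, $p=N$, and an integer $q\ge N$, the process comes from Brownian motion on the manifold of $N$-planes in $\mathbb F^{p+q}$, where $\mathbb F=\mathbb R,\mathbb C,\mathbb H$.

Voit \cite{V} observed that for fixed $p,q$ the polynomials $R_{(1,\ldots,1,0,\ldots,0)}$ do not depend on $\kappa$, and he derived martingales and Aomoto's integral from this. So some features of the Grassmann manifolds persist at temperatures for which there is no field $\mathbb F$. We show that all inequalities between the sides of a triangle persist as well.

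Triangles enter through the product formula
\begin{equation}\label{product}
R_\lambda(x)R_\lambda(y)=(\delta_x*\delta_y)(R_\lambda)\qquad\text{for all }\lambda,
\end{equation}
which defines a distribution $\delta_x*\delta_y$ on $\mathbb A$. It moves the starting point of the process: $\mathbb E_x f(X_t)=\mathbb E_0\,(\delta_x*\delta_{X_t})(f)$ for $f$ in the span of the $R_\lambda$. In the Grassmann cases, $\delta_x*\delta_y$ is the law of the third side of a random triangle with sides $x,y$, a side being twice the vector of principal angles between two planes. By \cite{V}, the value of $\delta_x*\delta_y$ on $z\mapsto\prod_i(s-\cos z_i)$ is independent of $\kappa$. Our subject is the support.

Let $\Gamma_n\subset\mathbb A^3$ be the set of sides of triangles of $N$-planes in $\mathbb C^n$. We prove in Theorem \ref{main} that for all $\kappa>0$ and $p,q>N-1$,
$$z\in\supp(\delta_x*\delta_y)\quad\Longrightarrow\quad(x,y,z)\in\Gamma_{3N}.$$
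If $q-p=m$ is a nonnegative integer, then $(x,y,z)\in\Gamma_{2N+m}$. Thus $2N+q-p$ acts as the dimension of an ambient space, whatever $\kappa$ and $p$ are. For almost all parameters in the respective family, no further restriction holds. We do not prove that $\delta_x*\delta_y$ is a positive measure, and positivity is not used.

For $N=1$ the kernel in (\ref{product}) was studied by Gasper \cite{G}. For $\kappa=\frac12,1,2$, $p=N$, and real $q>2N-1$, Remling and R\"osler \cite{RR} expressed it as a matrix integral. For product formulas in general and the positivity problem see \cite{RV}, and for $\beta$-convolutions of type $A$ see \cite{GM}. For arbitrary multiplicities, support bounds of majorization type are known in the rational case \cite{AAS}. The Laplace representation of a single eigenfunction and its support are treated in \cite{McS, X}. We know of no earlier description of the support in (\ref{product}) for $N\ge2$ and general $\kappa$.

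The proof combines the Baker-Akhiezer functions of Chalykh \cite{Ch, CE} with a wall-crossing argument. This argument is modelled on Jeffrey-Kirwan residues \cite{JK} and their jumps \cite{P}, on the proof of the parabolic Verlinde formula in \cite{ST}, and on the degree estimates in \cite{SV, TW}. For general $\kappa$ we have no moduli space whose emptiness would force a residue to vanish. We use an induction over Levi subsystems instead, together with the ideal membership in Lemma \ref{ideal}, through which the dimension $2N+m$ appears.

The plan is as follows. Section 2 introduces the product formula and states the main theorem. Section 3 describes $\Gamma_n$. In Section 4 we state a discrete selection rule, which is proved in Sections 5 and 6. Section 7 contains the passage to the limit. Since the letter $q$ is in use, the base of all $q$-shifted factorials is called $\zeta$.

\section{Jacobi polynomials of type $BC$ and their product formula}

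Let $W$ be the group of signed permutations. It acts on $(\mathbb R/2\pi\mathbb Z)^N$ with fundamental domain $\mathbb A$. A \emph{test function} is a smooth $W$-invariant function on this torus. Put
$$a:=\kappa(q-N+1)-\tfrac12,\quad b:=\kappa(p-N+1)-\tfrac12,\quad g:=\tfrac{a+b}2,\quad g':=\tfrac{a-b}2 .$$
The admissible parameters are then $\kappa>0$, $a,b>-\frac12$, and $q-p=m$ means $a=b+m\kappa$. Let $\nu$ be the probability measure on $\mathbb A$ with density proportional to
$$\prod_i \sin^{2a}(x_i/2)\cos^{2b}(x_i/2)\prod_{i<j}|\cos x_i-\cos x_j|^{2\kappa}.$$
The generator of the Jacobi process is
$$\mathcal L=\sum_i\partial_i^2+\sum_\alpha k_\alpha\cot(\langle\alpha,x\rangle/2)\,\partial_\alpha ,$$
where $\alpha$ runs over $e_i$, $2e_i$, $e_i\pm e_j$ $(i<j)$, with $k_\alpha=a-b$, $b$, $\kappa$ respectively. It preserves test functions and is symmetric with respect to $\nu$.

For a partition $\lambda$ with at most $N$ parts, the Jacobi polynomial $P_\lambda$ is the orbit sum of $e^{i\langle\lambda,x\rangle}$ plus lower terms in the dominance order. It satisfies
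$$\mathcal LP_\lambda=-E_\lambda P_\lambda,\qquad E_\lambda=\langle\lambda,\lambda+2\rho\rangle,\qquad \rho_i=g+\kappa(N-i).$$
The $P_\lambda$ are orthogonal for $\nu$. Put $R_\lambda:=P_\lambda/P_\lambda(0)$ and $d_\lambda:=(\int R_\lambda^2\,d\nu)^{-1}$. Let $\prod'$ denote the product over the pairs $(r,n)=(\rho_i\pm\rho_j,\lambda_i\pm\lambda_j)$ with $i<j$. The evaluation and norm formulas \cite{HS, vD2} read
\begin{align}
P_\lambda(0)&=\prod_i\frac{4^{\lambda_i}(\rho_i+g)_{\lambda_i}(\rho_i+g'+\frac12)_{\lambda_i}}{(2\rho_i)_{2\lambda_i}}\ {\prod}'\frac{(r+\kappa)_n}{(r)_n},\label{eval}\\
d_\lambda&=\prod_i\frac{(\rho_i+\lambda_i)(\rho_i+g)_{\lambda_i}(\rho_i+g'+\frac12)_{\lambda_i}}{\rho_i\,(\rho_i+1-g)_{\lambda_i}(\rho_i+\frac12-g')_{\lambda_i}}\ {\prod}'\frac{(r+n)(r+\kappa)_n}{r\,(r+1-\kappa)_n}.\label{norm}
\end{align}
In both products the factors of the form $a+b+j\kappa$ cancel by telescoping. All other linear factors are positive for admissible parameters.

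\begin{lemma}\label{growth}
Each admissible $(a,b,\kappa)$ has a complex neighborhood on which all $R_\lambda$ and $d_\lambda$ are holomorphic and satisfy, for some $C$,
$$|d_\lambda|+\|R_\lambda\|_\infty\le C(1+\|\lambda\|)^C,\qquad |E_\lambda|\ge\|\lambda\|^2/C.$$
\end{lemma}

\begin{proof}
Put $A(\mu):=\|\lambda\|^2-\|\mu\|^2$. For a partition $\mu<\lambda$ let $S_j:=\sum_{i\le j}(\lambda_i-\mu_i)\ge0$ and $\sigma:=\lambda+\mu$, with $\sigma_{N+1}=0$. Then $A(\mu)=\sum_jS_j(\sigma_j-\sigma_{j+1})$. At the first index where $S_j$ is maximal we have $\sigma_j>\sigma_{j+1}$, so $A(\mu)\ge\max_jS_j\ge1$. Since
$$E_\lambda-E_\mu=A(\mu)+2\kappa\sum_{j<N}S_j+(a+b)S_N$$
and $a+b>-1$, we get $|E_\lambda-E_\mu|\ge\varepsilon(1+A(\mu))$ on a complex neighborhood, uniformly in $\lambda,\mu$. The case $\mu=0$ is the bound for $E_\lambda$.

The Fourier coefficients $c_\mu$ of $P_\lambda$ are $W$-invariant and vanish if $A(\mu)<0$. They satisfy
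$$(E_\lambda-E_\mu)c_\mu=2\sum_\alpha k_\alpha\sum_{j\ge1}\langle\mu+j\alpha,\alpha\rangle\,c_{\mu+j\alpha}.$$
For a partition $\mu$ we have $0<\langle\mu+j\alpha,\alpha\rangle\le A(\mu+(j-1)\alpha)-A(\mu+j\alpha)$. Suppose that the coefficients on the right are bounded by $(1+A(\mu+j\alpha))^s$. Comparison with an integral then bounds each inner sum by $(1+A(\mu))^{s+1}/(s+1)$. For a large fixed $s$, induction on $A(\mu)$ gives $|c_\mu|\le(1+A(\mu))^s$. Finally, $d_\lambda$ and $1/P_\lambda(0)$ grow at most polynomially by (\ref{eval}), (\ref{norm}) and Stirling's formula.
\end{proof}

For a test function $f$ put $\hat f(\lambda):=\int fR_\lambda\,d\nu$. Applying powers of $\mathcal L$ shows that $\hat f$ decays rapidly, uniformly on the neighborhoods of the lemma. Hence
$$(\delta_x*\delta_y)(f):=\sum_\lambda d_\lambda\hat f(\lambda)R_\lambda(x)R_\lambda(y)$$
is continuous in $(x,y)$ and defines the unique invariant distribution with (\ref{product}). Moreover,
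\begin{equation}\label{T}
T(f_1,f_2,f_3):=\sum_\lambda d_\lambda\prod_{j=1}^3\hat f_j(\lambda)=\iint f_1(x)f_2(y)\,(\delta_x*\delta_y)(f_3)\,d\nu(x)\,d\nu(y)
\end{equation}
is real analytic in the admissible parameters. Let $\Sigma$ be the closure of
$$\{(x,y,z)\in\mathbb A^3:\ z\in\supp(\delta_x*\delta_y)\}.$$
A triple lies outside $\Sigma$ if and only if $T$ vanishes for all test functions supported near its three entries.

For $N$-planes $F,F'\subset\mathbb C^n$, $n\ge2N$, let $\theta(F,F')\in\mathbb A$ be twice the vector of principal angles. Let $\Gamma_n$ be the set of all triples $(\theta(F_1,F_2),\theta(F_2,F_3),\theta(F_3,F_1))$. Three planes span at most $3N$ dimensions, so $\Gamma_n=\Gamma_{3N}$ for $n\ge3N$.

\begin{theorem}\label{main}
Let $\kappa>0$ and $p,q>N-1$.
\begin{enumerate}
\item $\Sigma\subset\Gamma_{3N}$.
\item If $q-p=m$ is a nonnegative integer, then $\Sigma\subset\Gamma_{2N+m}$.
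\item Equality holds in {\rm(1)} for Lebesgue almost all $(\kappa,p,q)$. For each $m$, equality holds in {\rm(2)} for almost all $(\kappa,p)$. For $p=N$ it holds in {\rm(2)} for all but countably many $\kappa$.
\end{enumerate}
\end{theorem}

\section{Triangles in Grassmann manifolds}

A \emph{unitary triple} of size $n$ consists of $U_1,U_2,U_3\in U(n)$ with $U_1U_2U_3=I$. We use the following theorem \cite{AW, B}: if conjugacy classes of $SU(n)$ are parametrized by its alcove, then the classes of unitary triples in $SU(n)$ form a convex polytope. Its defining inequalities, indexed by nonzero Gromov-Witten invariants of Grassmannians, are the multiplicative Horn inequalities.

The next statement is a variant of results in \cite{FW, OS}.

\begin{proposition}\label{geom}
A triple $(x^1,x^2,x^3)\in\mathbb A^3$ lies in $\Gamma_n$ if and only if there is a unitary triple of size $n$ in which $U_j$ has the eigenangles $\pm x^j_1,\ldots,\pm x^j_N,0,\ldots,0$. In particular, $\Gamma_n$ is a convex polytope.
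\end{proposition}

\begin{proof}
Let $S_j$ be the unitary involution with $(-1)$-eigenspace $F_j$. Then $S_iS_j$ has the eigenangles $\pm\theta(F_i,F_j)$ and $n-2N$ zeros. So $S_1S_2$, $S_2S_3$, $S_3S_1$ is a triple as required.

For the converse we may assume, by convexity and compactness, that the $x^j$ are interior points of $\mathbb A$. Take three real points of $\mathbb P^1$ with parabolic weights $\pm x^j_i/2\pi$ and $0$, all in $]-\frac12,\frac12[$. By the Mehta-Seshadri correspondence \cite{MS, AW, B}, unitary local systems are equivalent to polystable parabolic bundles of degree $0$. Moreover, if a unitary triple exists, then the trivial bundle with generic flags is semistable.

Fix a nondegenerate Hermitian form on $\mathbb C^n$ with $N$ negative squares. Passing to orthogonal complements is an antiholomorphic involution of the relevant flag variety. It has fixed points, and these are therefore Zariski dense. So there is a semistable parabolic bundle $\mathcal E$ with a nondegenerate Hermitian pairing between the fibers over $s$ and $\bar s$, compatible with the weights.

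A stable subobject $\mathcal F$ of degree $0$ either splits off orthogonally or is isotropic. In the second case replace $\mathcal E$ by $(\mathcal F\oplus\mathcal E/\mathcal F^\perp)\oplus\mathcal F^\perp/\mathcal F$. This preserves the signature on real fibers. By induction we may assume that $\mathcal E$ is polystable, and then the pairing is flat for the unitary connection.

Trivialize the local system over the upper half plane. On the three real arcs the pairing is given by constant Hermitian matrices $H_1,H_2,H_3$ with $N$ negative squares, and the local monodromies are $H_j^{-1}H_i$. As these are unitary, $H_1^2=H_2^2=H_3^2$. Hence $S_j:=H_j|H_j|^{-1}$ are unitary involutions with $S_jS_i=H_j^{-1}H_i$. Their $(-1)$-eigenspaces form the required triangle.
\end{proof}

For $U\in U(n)$ let $\ell(U)$ be the sum of the moduli of its eigenangles, taken in $[-\pi,\pi]$. Let $B$ be the $2\pi$-periodic function with $B(\theta)=\frac12-\frac\theta{2\pi}$ on $]0,2\pi[$.

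\begin{lemma}\label{unitary}
For a unitary triple of size $n$,
$$\ell(U_3)\le\ell(U_1)+\ell(U_2),\qquad \ell(U_1)+\ell(U_2)+\ell(U_3)\le2\pi n.$$
If no $U_j$ has the eigenvalue $1$, then the sum of $B(\theta)$ over all $3n$ eigenangles has modulus at most $n/2$.
\end{lemma}

\begin{proof}
Write $U_2=e^{iH}$. The eigenangles of $U_1e^{isH}$, $0\le s\le1$, can be chosen analytic in $s$. Their speeds are the diagonal entries of $H$ in an orthonormal basis. Taking the spectrum of $H$ in $[-\pi,\pi]$ gives the first inequality. Applying it to $-U_1,-U_2,U_3$ gives the second one, since $\ell(-U)=\pi n-\ell(U)$.

Now take all eigenangles, and the spectrum of $H$, in $]0,2\pi[$. The moving angles increase, in total by $\operatorname{tr}H$. They end at values $\ge2\pi-\varphi_k$, where the $\varphi_k$ are the eigenangles of $U_3$. So the sum of all $3n$ angles is at least $2\pi n$. By complex conjugation it is at most $4\pi n$.
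\end{proof}

The vertices of $\mathbb A$ are the points $v_i=(\pi,\ldots,\pi,0,\ldots,0)$ with $i$ entries $\pi$. We have
\begin{equation}\label{vertices}
(v_i,v_j,v_l)\in\Gamma_n\iff |i-j|\le l\le i+j\ \text{ and }\ i+j+l\le n .
\end{equation}
Necessity follows from Lemma \ref{unitary}. For sufficiency use diagonal sign matrices with $i+j-l$ positions of type $(-,-,+)$, and similarly for the other two types. In particular, $\Gamma_{2N},\ldots,\Gamma_{3N}$ are all different.

\section{A selection rule for multivariable $q$-Racah polynomials}

Let $a\ge b\ge1$, $\kappa>0$, and let $M\ge1$ be an integer. Let $\Omega$ be the set of partitions with at most $N$ parts, all at most $M$. Put
$$L:=M+L',\quad L':=g+1+\kappa(N-1),\quad \zeta^s:=e^{i\pi s/L},\quad \rho'_i:=\tfrac{a+1}2+\kappa(N-i).$$
Let $P^M_\lambda$ and $Q_\mu$ be the monic Koornwinder polynomials in $z\in(\mathbb C^*)^N$ with base $\zeta$, with $t=\zeta^\kappa$, and with the mutually dual parameters
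$$\bigl(\zeta^{(a+1)/2},\zeta^{a/2},-\zeta^{(b+1)/2},-\zeta^{b/2}\bigr)\quad\text{and}\quad\bigl(\zeta^{g},\zeta^{g'+1/2},-\zeta,-\zeta^{1/2}\bigr).$$
Their coefficients are rational in the Koornwinder parameters. For indices in $\Omega$ they are regular at these values. Indeed, the joint eigenvalues of the triangular difference operators of \cite{vD1} are given by the $W$-orbits of $\zeta^{\lambda+\rho}$ and of $\zeta^{\mu+\rho'}$, and these orbits are distinct.

Both parameter sets satisfy the truncation condition $t_0t_2t^{N-1}\zeta^M=1$. Write $[s]:=\sin(\pi s/2L)$ and $[s]_n:=[s][s+1]\cdots[s+n-1]$. We need the following facts from \cite{DS, Sa}. For $\lambda,\mu\in\Omega$ the normalizing values below are nonzero, and $R^M_\lambda:=P^M_\lambda/P^M_\lambda(\zeta^{\rho'})$ satisfies the duality
\begin{equation}\label{duality}
R^M_\lambda(\zeta^{\mu+\rho'})=Q_\mu(\zeta^{\lambda+\rho})/Q_\mu(\zeta^\rho).
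\end{equation}
The $R^M_\lambda$ are orthogonal for a probability measure $\nu_M$ on the points $\zeta^{\mu+\rho'}$, $\mu\in\Omega$. Their squared norms are $1/d^M_\lambda$, where
\begin{align}\label{normM}
d^M_\lambda={}&\prod_i\frac{[\rho_i+\lambda_i]\,[L-\rho_i-\lambda_i]^2\,[\rho_i+g]_{\lambda_i}[\rho_i+g'+\frac12]_{\lambda_i}}{[\rho_i]\,[L-\rho_i]^2\,[\rho_i+1-g]_{\lambda_i}[\rho_i+\frac12-g']_{\lambda_i}}\\
&\times{\prod}'\frac{[r+n]\,[r+\kappa]_n}{[r]\,[r+1-\kappa]_n}\ >0.\notag
\end{align}

\begin{theorem}\label{discrete}
Let $a\ge b\ge1$, $\kappa>0$, and $\mu^1,\mu^2,\mu^3\in\Omega$. Suppose that
$$K:=\sum_{\lambda\in\Omega}d^M_\lambda\prod_{j=1}^3Q_{\mu^j}(\zeta^{\lambda+\rho})\ne0 .$$
Then $\frac\pi M(\mu^1,\mu^2,\mu^3)\in\Gamma_{3N}$. If $a=b+m\kappa$ with an integer $m\ge0$, this triple lies in $\Gamma_{2N+m}$.
\end{theorem}

\begin{example}
Let $N=2$, $M=m=1$, and $\mu^j=(1,1)$ for all $j$. There are no three mutually orthogonal $2$-planes in $\mathbb C^5$, so $K$ must vanish. With $s=3\pi/2L$ and $u=\kappa\pi/2L$, the three terms of $K$ are proportional to those of the identity
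$$\cos^2\tfrac{s-u}2\,\sin(s+2u)-2\cos u\,\cos^2\tfrac{s+u}2\,\sin(s+u)+\cos^2\tfrac{s+3u}2\,\sin s=0 .$$
\end{example}

Given $m$, call the parameters \emph{integral} if $\kappa$ is an even integer, $b$ is an integer with $1\le b<2\kappa$, and $a=b+m\kappa$.

\begin{lemma}\label{zariski}
It suffices to prove the second assertion of Theorem \ref{discrete} for integral parameters.
\end{lemma}

\begin{proof}
Fix $M$ and the $\mu^j$. Since $\zeta^g=-\zeta^{-M-1}t^{1-N}$, the sum $K$ is a rational function of $s_1=\zeta^{1/2}$, $s_2=\zeta^{\kappa/2}$, $s_3=\zeta^{g'}$. It is regular at all parameters in the theorem. Let $G$ be its numerator in lowest terms.

Suppose that the triple is not in $\Gamma_{2N+m}$. Then $G(s_1,s_2,s_2^m)$ vanishes at all integral parameters. At these points $s_1\ne1$. Letting $\kappa\to\infty$ with $b/\kappa$ convergent, we see that they accumulate at infinitely many points of the line $s_1=1$. If $G(s_1,s_2,s_2^m)$ were nonzero, dividing by the highest possible power of $s_1-1$ would give a contradiction. This proves the second assertion.

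If the triple is not in $\Gamma_{3N}$, then $G(s_1,s_2,s_2^m)\equiv0$ for all $m\ge N$, and so $G\equiv0$.
\end{proof}

From now on until the end of Section 6 the parameters are integral. Then $g$, $g'=m\kappa/2$ and $L$ are integers. With the usual product convention for $\pm$, put $\Pi(s):=(\zeta^{1/2}s^{\pm1};\zeta)_{g'}$. The Koornwinder weight of the $Q_\mu$ is the Laurent polynomial
$$\Delta(z):=\prod_i(1+z_i)(1+z_i^{-1})\,(z_i^{\pm1};\zeta)_g\,\Pi(z_i)\prod_{i<j}(z_i^{\pm1}z_j^{\pm1};\zeta)_\kappa .$$
Among the points with $z_i^{2L}=1$ for all $i$, it is nonzero exactly on the free $W$-orbits of the $\zeta^{\lambda+\rho}$, $\lambda\in\Omega$. Telescoping gives $\Delta(\zeta^{\lambda+\rho})=d^M_\lambda\,\Delta(\zeta^\rho)$. Hence $K$ is a nonzero multiple of
\begin{equation}\label{CT}
\sum_{d\in\mathbb Z^N}\CT\bigl(z^{2Ld}\,\Delta\,Q_{\mu^1}Q_{\mu^2}Q_{\mu^3}\bigr),
\end{equation}
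where $\CT$ denotes the constant term.

Let $R:=\{\pm e_i,\pm e_i\pm e_j\}$. Let $D$ be $\Delta$ divided by the Weyl denominator of type $C_N$. The zeros of $D$ are simple and lie on hypersurfaces $z^\alpha=\text{const}$ with $\alpha\in R$. On each of them $z^{2L\alpha}=1$, except on the zeros of $\Pi(z_i)$, where $z_i^{2L}=-1$.

Put $\rho^0:=(N,\ldots,1)$. We use Chalykh's generalized Weyl formula \cite{Ch}, \cite[Section 3]{CE} in the following form. For each $\mu\in\Omega$ there is a Laurent polynomial $\varphi$ such that
\begin{itemize}
\item its exponents lie in $\mu+\rho'+\operatorname{conv}W(\rho'-\rho^0)$;
\item $\varphi=s_\alpha\varphi$ on each component $z^\alpha=\text{const}$ of the zero set of $D$;
\item $Q_\mu=\sum_{u\in W}u(\varphi/D)$.
\end{itemize}
This is case {\bf c} of \cite{CE} with $(m_1,\ldots,m_5)=(g-1,g'-\frac12,0,-\frac12,\kappa-1)$. The polynomial $\varphi$ is the Baker-Akhiezer function at the spectral point $y=\mu+\rho'$, divided by its leading coefficient. This coefficient can vanish only if, modulo $2L$,
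$$|y_i\pm y_j|\le\kappa-1,\qquad |y_i|\le\tfrac{a-1}2,\qquad\text{or}\qquad|y_i-L|\le\tfrac{b-1}2 .$$
None of these occurs for $\mu\in\Omega$. The construction is valid at our root of unity because the zeros of $D$ are simple; see \cite[Section 3.6]{CE}.

The group $\widehat W:=\mathbb Z^N\rtimes W$ acts on $\mathbb R^N$ by $(d,u)x=ux+2\pi d$. For $w=(d,u)$ put
$$\psi_w:=z^{2Ld}\,u(\varphi/D).$$For $\omega\in\mathbb R^N$ let $\deg_\omega$ of a Laurent polynomial be the maximum of $\langle\omega,\cdot\rangle$ on its exponents. Extend it to quotients by subtraction. Put $|\omega|_*:=\max_{u\in W}\langle\omega,u\rho'\rangle$. Then $\Delta\psi_w$ is a Laurent polynomial, and
\begin{equation}\label{deg}
\deg_\omega\Delta=2|\omega|_*,\qquad \deg_\omega\psi_w\le\langle\omega,u(\mu+\rho')+2Ld\rangle-|\omega|_* .
\end{equation}
A pole along a hypersurface $z^\alpha=\text{const}$ is said to have \emph{direction} $\pm\alpha$.

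\begin{lemma}\label{cancel}
Let $r=(n\alpha,s_\alpha)$ with $\alpha\in R$, $n\in\mathbb Z$, and let $w\in\widehat W$. Then $\psi_w+\psi_{rw}$ has no poles of direction $\alpha$, with one exception: if $\alpha=\pm e_i$ and $n$ is odd, there may be simple poles on the zeros of $\Pi(z_i)$.
\end{lemma}

\begin{proof}
Since $D$ is anti-invariant, the sum is a monomial multiple of
$$\bigl(u\varphi-z^{2Ln'\alpha}s_\alpha u\varphi\bigr)/D,\qquad n'=n-\langle d,\alpha^\vee\rangle .$$
For $\alpha=\pm e_i$ we have $n'\equiv n\bmod2$. The second property of $\varphi$ passes to $u\varphi$, and the claim follows.
\end{proof}

\begin{lemma}\label{ideal}
Let $I\subset\{1,\ldots,N\}$ with $|I|>m$. Then
$$\Delta_I:=\prod_{i<j;\ i,j\in I}(z_i^{\pm1}z_j^{\pm1};\zeta)_\kappa$$
lies in the ideal of Laurent polynomials generated by the $\Pi(z_i)^2$, $i\in I$.
\end{lemma}

\begin{proof}
For $m=0$ we have $\Pi=1$. Otherwise it suffices to check the claim locally at each common zero of the generators. By the symmetries $z_i\mapsto z_i^{-1}$ we may write $z_i=\zeta^{s_i}e^{\varepsilon_i}$ with half-integers $0<s_i<m\kappa/2$. The local ideal is generated by the $\varepsilon_i^2$. The product $\Delta_I$ is divisible by $\varepsilon_i-\varepsilon_j$ if $|s_i-s_j|<\kappa$, and by $\varepsilon_i+\varepsilon_j$ if $s_i+s_j<\kappa$.

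If $m$ is even, cut $]0,m\kappa/2[$ into $m/2$ intervals of length $\kappa$. If $m$ is odd, cut it into $]0,\kappa/2[$ and $(m-1)/2$ intervals of length $\kappa$. Since $|I|>m$, either three of the $s_i$ lie in one interval of length $\kappa$, or two lie in $]0,\kappa/2[$. In the first case $\Delta_I$ is divisible by a Vandermonde determinant in three of the $\varepsilon_i$, each of whose monomials contains a square. In the second case it is divisible by some $\varepsilon_i^2-\varepsilon_j^2$.
\end{proof}

\section{Truncated constant terms}

We consider rational functions $f$ on $(\mathbb C^*)^N$ whose poles have directions in $R$. For a regular $v\in\mathbb R^N$, expand each factor $(1-cz^\alpha)^{-1}$ in powers of $z^\alpha$ if $\langle v,\alpha\rangle<0$, and in powers of $z^{-\alpha}$ otherwise. Let $\CT_v(f)$ be the constant term of the resulting series. It depends only on the signs of $v$ on the pole directions of $f$. Moreover,
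\begin{equation}\label{negdeg}
\CT_v(f)=0\ \text{ if }\deg_\omega f<0\text{ for some $\omega$ in the closed Weyl chamber of }v.
\end{equation}

A \emph{Levi subsystem} is a set $S\subset R$ with $S=R\cap V_S$, where $V_S$ is the span of $S$. The \emph{walls} of $V_S$ are the spaces $V_{S'}$ for Levi subsystems $S'\subset S$ of corank one.

Let $\eta\perp V_S$ with $\langle\eta,\alpha\rangle\ne0$ for $\alpha\in R\setminus S$. For a base $\mathcal B$ of $S$ put $\CT_{\eta,\mathcal B}:=\CT_{\eta+v}$, where $v\in V_S$ is small and positive on $\mathcal B$. Fix a positive system $R_+$. Let $\mathcal B^+$ arise from $\mathcal B$ by changing the signs of the negative roots, and let $n(\mathcal B)$ be the number of these roots. For $\xi\in V_S$ off the walls define
$$J^{S,\eta}_\xi:=\sum_{\mathcal B:\ \xi\in\operatorname{cone}(\mathcal B^+)}(-1)^{n(\mathcal B)}\CT_{\eta,\mathcal B}.$$
For $S=\emptyset$ this is $\CT_\eta$. The functional $J^{S,\eta}_\xi$ is a version of the Jeffrey-Kirwan residue, and it is locally constant in $\xi$.

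\begin{lemma}\label{J}
\begin{enumerate}
\item Let $\xi$ lie on exactly one wall $V_{S'}$, with normal vector $\omega\in V_S$. For small $\varepsilon>0$,
$$J^{S,\eta}_{\xi+\varepsilon\omega}-J^{S,\eta}_{\xi-\varepsilon\omega}=J^{S',\eta+\varepsilon\omega}_\xi-J^{S',\eta-\varepsilon\omega}_\xi .$$
\item If the pole directions of $f$ that lie in $S$ do not span $V_S$, then $J^{S,\eta}_\xi(f)=0$.
\item Suppose that $\deg_\omega f<0$ for all $\omega\in\{0,\pm1\}^N$ with $\langle\omega,\xi\rangle<0$. Then $J^{R,0}_\xi(f)=\CT_{0,\mathcal B_0}(f)$, where $\mathcal B_0$ is the base of $R_+$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Only bases that contain a base $\mathcal B'$ of $S'$ with $\xi\in\operatorname{cone}(\mathcal B'^+)$ contribute. Each $\mathcal B'$ has exactly two extensions $\mathcal B'\cup\{\alpha_\pm\}$, where $\pm\langle\omega,\alpha_\pm\rangle>0$. Their functionals are $\CT_{\eta\pm\varepsilon\omega,\mathcal B'}$. If $\alpha_\pm$ is a positive root, its coefficient in the difference is $\pm(-1)^{n(\mathcal B')}$. If it is negative, both the sign and the side of the cone are reversed, so the coefficient is the same.

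(2) Use induction on the rank, and consider a wall $V_{S'}$. If the pole directions in $S'$ do not span it, both terms on the right of (1) vanish on $f$. Otherwise $f$ has no pole direction in $S\setminus S'$, and the two terms agree on $f$. So $J^{S,\eta}_\xi(f)$ is independent of $\xi$. It is zero for $\xi\notin\operatorname{cone}(R_+)$.

(3) Write $\xi=\sum_{\alpha\in\mathcal B}\langle\omega_\alpha,\xi\rangle\alpha$. The dual basis vectors $\omega_\alpha$ lie in $\{0,\pm1\}^N$ and in the closed chamber of $\mathcal B$. Some $\langle\omega_\alpha,\xi\rangle$ is negative if $\mathcal B\ne\mathcal B_0$ and $\xi\in\operatorname{cone}(\mathcal B^+)$. The same holds if $\mathcal B=\mathcal B_0$ and $\xi\notin\operatorname{cone}(\mathcal B_0)$. In both cases $\CT_{0,\mathcal B}(f)=0$ by (\ref{negdeg}).
\end{proof}

We shall sum such functionals over a lattice by Euler's method. Let $T_i$ be the unit shifts on $\mathbb Z^N$, and let $Y:=\prod_i\frac12(1+T_i)$. Call $\phi:\mathbb Z^N\to\mathbb C$ \emph{summable} if $Y^n\phi$ has finite support for some $n$, and then put $\sum^*\phi:=\sum Y^n\phi$. This sum is independent of $n$, linear, and invariant under shifts.

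Fix $\mu^1,\mu^2,\mu^3\in\Omega$, with associated functions $\psi^j_w$. For $w=(w_1,w_2,w_3)\in\widehat W^3$ and an arbitrary $X=(x^1,x^2,x^3)\in(\mathbb R^N)^3$ put
$$f_w:=\Delta\,\psi^1_{w_1}\psi^2_{w_2}\psi^3_{w_3},\qquad \xi_w(X):=w_1x^1+w_2x^2+w_3x^3 .$$
Note that $X$ varies independently of the $\mu^j$.

For a Levi subsystem $S$ with Weyl group $W_S$ let $Z_S:=\mathbb Z^N\cap V_S$ and $\widehat W_S:=Z_S\rtimes W_S$. Consider the affine space
$$E(S,w):=\{(X,\gamma)\in(\mathbb R^N)^3\times\mathbb R^N:\ \xi_w(X)+\gamma\in V_S\}.$$
Its \emph{walls} are the hyperplanes $E(S',w')$, where $S'\subset S$ has corank one and $w'\in\widehat W_S^3w$. They form a locally finite family. Points off the walls are called \emph{generic}. Since $\gamma$ is free, a wall determines $S'$, and a point on exactly one wall is generic in that wall.

Call a subgroup $H\subset\widehat W_S$ \emph{special} if it maps isomorphically onto $W_S$. For each $\alpha\in S$ it then contains a reflection $(n\alpha,s_\alpha)$. For $S'\subset S$, the preimage $H'$ of $W_{S'}$ in $H$ is special for $S'$. Choose special subgroups $H_1,H_2,H_3$ and a generic $(X,\gamma)\in E(S,w)$. For $h\in H_1\times H_2\times H_3$ put
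$$\tau(h,e):=J^{S,\eta}_{\xi_{hw}(X)+\gamma+2\pi e}\bigl(z^{2Le}f_{hw}\bigr)\qquad(e\in Z_S),$$
and $\tau(h,e):=0$ for $e\notin Z_S$.

\begin{lemma}\label{Lambda}
The sum $\Lambda^{S,\eta}_w(X,\gamma):=\sum_e^*\sum_h\tau(h,e)$ exists, is independent of the $H_j$, and is locally constant on the generic points. Its jump at a point that lies on exactly one wall is a finite signed sum of values $\Lambda^{S',\eta'}_{w'}$ at this point. Here $w'\in\widehat W_S^3w$, the space $E(S',w')$ is that wall, and $\eta'=\eta\pm\varepsilon\omega$ as in Lemma \ref{J}.
\end{lemma}

\begin{proof}
At such a point, only the terms with $\xi_{hw}(X)+\gamma+2\pi e\in V_{S'}$ can jump. They fall into finitely many classes $H_1'h_1\times H_2'h_2\times H_3'h_3\times(e+Z_{S'})$. By Lemma \ref{J}(1), the jumps within one class are, up to a common sign, the differences of the terms of two sums $\Lambda^{S',\eta\pm\varepsilon\omega}_{w'}$. This gives the jump formula, once summability is known.

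We show by induction on the rank that, for each fixed $h_1$, the function $\phi(e):=\sum_{h_2,h_3}\tau(h,e)$ is summable. The case $S=\emptyset$ is trivial. By the argument just given, with $h_1$ fixed, crossing a wall changes $\phi$ by a summable function. So we may assume that $H_j$ fixes $w_jx^j$ for $j=2,3$, with $\gamma$ generic. Then
$$\phi(e)=J^{S,\eta}_{\xi+2\pi e}(z^{2Le}F),\qquad F=\sum_{h_2,h_3}f_{hw},$$
for a fixed $\xi$. By Lemma \ref{cancel}, the only poles of $F$ with direction in $S$ lie on zeros of the $\Pi(z_i)$, and they have order at most two.

By Lemma \ref{J}(2), $\phi=0$ unless $V_S$ is a coordinate subspace $\mathbb R^I$. In that case, parts (1) and (2) of that lemma show that $J^{S,\eta}_{\xi'}(z^{2Le}F)$ depends on $\xi'$ only through its orthant. For $i\in I$ the function $(1+z_i^{2L})^2F$ has no poles of direction $e_i$. Hence $(1+T_i)^2\phi$ vanishes when $|e_i|$ is large, and $Y^2\phi$ has finite support.

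Finally, replacing $H_1$ by another special subgroup only shifts each of the functions $\phi$. This does not change $\Lambda$. By symmetry the same holds for $H_2$ and $H_3$.
\end{proof}

\section{Proof of the selection rule}

A Levi subsystem $S$ determines a partition $I_0,I_1,\ldots,I_s$ of $\{1,\ldots,N\}$, with $I_0$ possibly empty, and signs $\epsilon_i$. It consists of all roots supported in $I_0$ and of the roots $\epsilon_ie_i-\epsilon_le_l$ with $i\ne l$ in the same $I_k$, $k\ge1$.

Call $(y^1,y^2,y^3)$ with $y^1+y^2+y^3\in V_S$ \emph{$S$-realizable} if the following exist:
\begin{itemize}
\item for each $k\ge1$, a unitary triple of size $|I_k|$ with eigenangles $\epsilon_iy^j_i$, $i\in I_k$;
\item a unitary triple of size $2|I_0|+m$ with eigenangles $\pm y^j_i$, $i\in I_0$, and $m$ zeros.
\end{itemize}
This condition is closed and invariant under $\widehat W_S^3$. Direct sums and complex conjugation show that $S'$-realizability implies $S$-realizability for $S'\subset S$. By Proposition \ref{geom}, the $R$-realizable points of $\mathbb A^3$ form $\Gamma_{2N+m}$.

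\begin{proposition}\label{vanish}
Let $(X,0)\in E(S,w)$, and suppose that $wX:=(w_jx^j)_j$ is not $S$-realizable. Then $\Lambda^{S,\eta}_w=0$ at all generic points near $(X,0)$.
\end{proposition}

\begin{proof}
We use induction on the rank. For $S=\emptyset$ the hypothesis never holds. Let $U$ be the set of all $X$ that satisfy the hypothesis. If a wall $E(S',w')$ passes through $(X,0)$ with $X\in U$, then $w'X$ is not $S'$-realizable. By induction and Lemma \ref{Lambda}, all jumps near $(X,0)$ vanish. So $\Lambda^{S,\eta}_w$ has a constant value $c(X)$ near $(X,0)$, and $c$ is locally constant on $U$.

Fix $X\in U$, and choose a block $I$ whose unitary triple does not exist. It corresponds to an irreducible component $S_1$ of $S$. We move each $y^j=w_jx^j$ inside $y^j+V_{S_1}$, within a closed $\widehat W_{S_1}$-alcove containing it. In this product of three simplices, the points at which the triple for $I$ exists form a closed convex set, by the convexity theorem of Section 3. Maximizing a separating affine function, we can join $X$ within $U$ to a vertex of the product.

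At the vertices used below, the stabilizer $G_j$ of $y^j$ in $\widehat W_{S_1}$ is special for $S_1$. We compute $\Lambda^{S,\eta}_w(X,\gamma)$ for a small generic $\gamma$, with $H_j=G_j\times W_{S\setminus S_1}$. The vector $\xi_{hw}(X)$ is constant on cosets of $G:=G_1\times G_2\times G_3$. By Lemma \ref{J}(2), it therefore suffices to write the sum $F$ of the $f_{hw}$ over such a coset as a sum of functions whose pole directions in $S_1$ do not span $V_{S_1}$.

If $I\ne I_0$, then $S_1$ has type $A$, and all vertex stabilizers are special. By Lemma \ref{cancel}, $F$ has no pole direction in $S_1$.

Now let $I=I_0$ and $r:=|I|$. Up to $\widehat W_{S_1}^3$, our vertex is a triple $(v_i,v_j,v_l)$ in rank $r$. It violates one of the inequalities in (\ref{vertices}) with $n=2r+m$. By Lemma \ref{unitary}, these are restrictions of affine inequalities that hold on the whole polytope. So we may move on within $U$ to a permutation of $(v_r,v_0,v_0)$ or, when $i+j+l>2r+m$, to $(v_r,v_r,v_r)$. In the latter case $r>m$. The stabilizers of $v_0$ and $v_r$ are special.

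At $(v_r,v_0,v_0)$, the reflections in $G_2,G_3$ with root $e_i$ have even $n$. Since $\Delta\psi^1$ is a Laurent polynomial, Lemma \ref{cancel} shows that $F$ has no pole direction in $S_1$.

At $(v_r,v_r,v_r)$, each of the three sums over $G_j$ contributes at most the denominator $\prod_{i\in I}\Pi(z_i)$ in the directions of $S_1$. One copy cancels against $\Delta$. Hence
$$F=F_0\,\Delta_I\Big/\prod_{i\in I}\Pi(z_i)^2,$$
where $F_0$ has no pole direction in $S_1$. By Lemma \ref{ideal}, $F=\sum_{i\in I}F_i$, where the pole directions of $F_i$ in $S_1$ are among the $\pm e_l$ with $l\ne i$. They do not span $V_{S_1}$. Thus $c(X)=0$ in all cases.
\end{proof}

It remains to compare $\Lambda$ with $K$. For $0\le s\le1$ put
$$X_s:=\Bigl(\pi\,\frac{\mu^j+s\rho'}{M+sL'}\Bigr)_{j=1,2,3}.$$
For $s>0$ its entries lie in the interior of $\mathbb A$. By (\ref{deg}),
\begin{equation}\label{degf}
\deg_\omega f_w\le\tfrac L\pi\langle\omega,\xi_w(X_1)\rangle-|\omega|_* .
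\end{equation}

\begin{lemma}\label{slide}
Let $0<s\le1$, and let $S\subset R$ have corank one and normal vector $\omega\in\{0,\pm1\}^N$. If $(X_s,0)\in E(S,w)$ and $wX_s$ is $S$-realizable, then $\deg_{\pm\omega}f_w<0$.
\end{lemma}

\begin{proof}
Write $w_j=(d_j,u_j)$, $d=d_1+d_2+d_3$, and
$$c_0:=\Bigl\langle\omega,\sum_ju_j\mu^j+2Md\Bigr\rangle,\qquad c_1:=\Bigl\langle\omega,\sum_ju_j\rho'+2L'd\Bigr\rangle .$$
Then $c_0+sc_1=0$, and (\ref{degf}) gives $\deg_{\pm\omega}f_w\le(1-s)|c_1|-|\omega|_*$. So it suffices to prove $|c_1|\le|\omega|_*$.

After a signed permutation, $\omega$ is the indicator of $\{1,\ldots,r\}$. Let $y^j$ be the image of the $j$-th entry of $X_s$ under $u_j$. Realizability provides unitary triples on spaces $V'$ and $V''$ of dimensions $r$ and $2(N-r)+m$. The induced triples on
$$V'\otimes V'',\qquad \operatorname{Sym}^2V',\qquad {\textstyle\bigwedge}^2V'$$
have no eigenvalue $1$, because $X_s$ is an interior point. Apply the last part of Lemma \ref{unitary} to them, and add the results with the nonnegative weights $\kappa$, $b+1$, and $2\kappa-b-1$. This gives
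$$\Bigl|\sum_j\sigma(y^j)\Bigr|\le\frac r2\bigl(\kappa(2N+m-r-1)+b+1\bigr)=\rho'_1+\ldots+\rho'_r=|\omega|_*,$$
where
\begin{align*}
\sigma(y):={}&\kappa\sum_{i\le r<l}\bigl(B(y_i-y_l)+B(y_i+y_l)\bigr)+2\kappa\sum_{i<l\le r}B(y_i+y_l)\\
&+\sum_{i\le r}\bigl(m\kappa B(y_i)+(b+1)B(2y_i)\bigr).
\end{align*}
For $0<|\theta|<2\pi$ we have $B(\theta)=\frac12\operatorname{sgn}\theta-\frac{\theta}{2\pi}$. Moreover, $2\rho'$ is the sum of the $e_i\pm e_l$ $(i<l)$ with weight $\kappa$ and of the $e_i$ with weight $m\kappa+b+1$. Also $2L'=\kappa(2N+m-2)+2(b+1)$. Therefore
$$\sigma(y^j)=\langle\omega,u_j\rho'\rangle-\tfrac{L'}\pi\langle\omega,y^j\rangle .$$
Since $\langle\omega,y^1+y^2+y^3\rangle=-2\pi\langle\omega,d\rangle$, we obtain $\sum_j\sigma(y^j)=c_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{discrete}]
By Lemma \ref{zariski} we may take integral parameters. Suppose that $X_0\notin\Gamma_{2N+m}$. Consider $\Lambda:=\Lambda^{R,0}_{1}$, which vanishes near $(X_0,0)$ by Proposition \ref{vanish}.

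Let $E(S,w)$ be a wall through $(X_s,0)$ with $0<s\le1$. If $wX_s$ is not $S$-realizable, then $\Lambda^{S,\pm\omega}_w$ vanishes near this point by Proposition \ref{vanish}. Otherwise Lemma \ref{slide} applies to every element of $\widehat W_S^3w$, and each term of $\Lambda^{S,\pm\omega}_w$ vanishes by (\ref{negdeg}). So $\Lambda$ has no jumps near the path, and it vanishes near $(X_1,0)$.

For generic $(X,\gamma)$ close to $(X_1,0)$, the bound (\ref{degf}) shows that Lemma \ref{J}(3) applies to every term. Taking $H_j=W$, we see that $\Lambda(X,\gamma)$ equals (\ref{CT}). Hence $K=0$.
\end{proof}

\section{The limit $M\to\infty$ and the proof of the main theorem}

Fix real $a\ge b\ge1$ and $\kappa>0$. We regard $\nu_M$ as a measure on the points $x_\mu:=\pi(\mu+\rho')/L$ of $\mathbb A$. Define $T_M$ by the first expression in (\ref{T}), with $\nu_M$, $R^M_\lambda$, $d^M_\lambda$, and $\lambda\in\Omega$.

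\begin{lemma}\label{limit}
$T_M(f_1,f_2,f_3)\to T(f_1,f_2,f_3)$ for all test functions.
\end{lemma}

\begin{proof}
We first show that $d^M_\lambda\ge c>0$ uniformly in $M$ and $\lambda\in\Omega$. All arguments in (\ref{normM}) stay at a distance from $0$ and $2L$ that is bounded below. The second derivative of $\log[s]$ is $O(s^{-2}+(2L-s)^{-2})$. Comparing sums with integrals therefore gives
$$[r+c']_n/[r+c'']_n\asymp([r+n]/[r])^{c'-c''}$$
for all quotients that occur. So, up to uniform constants, the factors in (\ref{normM}) are
$$\bigl([r+n]/[r]\bigr)^{2\kappa}\qquad\text{and}\qquad\bigl([\rho_i+\lambda_i]/[\rho_i]\bigr)^{2a}\,[L-\rho_i-\lambda_i]^2 .$$
They are bounded below, because $r$ and $\rho_i$ are fixed, $r+n\le2L-2$, $\rho_i+\lambda_i\le L-1$, and $a\ge1$. Parseval's identity for $\nu_M$ now yields
\begin{equation}\label{bound}
|T_M(f_1,f_2,f_3)|\le c^{-1/2}\|f_1\|_\infty\|f_2\|_\infty\|f_3\|_\infty .
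\end{equation}

For fixed $\lambda$ we have $d^M_\lambda\to d_\lambda$. Also $R^M_\lambda(e^{ix})\to R_\lambda(x)$ coefficientwise, by the limit from Koornwinder to Jacobi polynomials \cite{vD1}. This proves the lemma for trigonometric polynomials, for which the sums have a fixed finite range. The general case follows from (\ref{bound}) by approximation in $C^\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\mathcal P$ be the set of all admissible $(a,b,\kappa)$ in case (1), and its intersection with the plane $a=b+m\kappa$ in case (2). Let $n=3N$ or $n=2N+m$ accordingly. Suppose that $\supp f_1\times\supp f_2\times\supp f_3$ does not meet $\Gamma_n$.

First take parameters in $\mathcal P$ with $a\ge b\ge1$. By (\ref{duality}),
$$T_M(f_1,f_2,f_3)=\sum_{\mu^1,\mu^2,\mu^3\in\Omega}K(\mu^1,\mu^2,\mu^3)\prod_{j=1}^3\frac{f_j(x_{\mu^j})\,\nu_M(\{x_{\mu^j}\})}{Q_{\mu^j}(\zeta^\rho)} .$$
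We have $x_\mu=\pi\mu/M+O(1/M)$ uniformly. So for large $M$ every term vanishes by Theorem \ref{discrete}, and Lemma \ref{limit} gives $T(f_1,f_2,f_3)=0$. These parameters contain an open subset of the convex set $\mathcal P$. By analyticity, $T(f_1,f_2,f_3)=0$ on all of $\mathcal P$. This proves (1) and (2).

For (3), note that $\mathcal P$ contains the point $\kappa=1$, $p=N$, $q=n-N$. There the $R_\lambda$ are the spherical functions of the manifold of $N$-planes in $\mathbb C^n$, and the $d_\lambda$ are the dimensions of the corresponding representations \cite{HS, RR}. So $T(f_1,f_2,f_3)$ is the trace of a product of three invariant integral operators:
$$T(f_1,f_2,f_3)=\mathbb E\,f_1(\theta(F_1,F_2))\,f_2(\theta(F_2,F_3))\,f_3(\theta(F_3,F_1))$$
for independent uniform planes $F_j$. This is positive if all $f_j\ge0$ and $f_1\otimes f_2\otimes f_3$ is positive somewhere on $\Gamma_n$.

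Choose countably many such triples of test functions, with supports shrinking to each point of a countable dense subset of $\Gamma_n$. Each triple gives a nonzero analytic function on $\mathcal P$. Outside the union of their zero sets, which is a null set, we have $\Sigma\supset\Gamma_n$. The same argument on the line $p=N$, $q=N+m$ leaves only countably many exceptional $\kappa$.
\end{proof}

\begin{remark}
Exceptional parameters in Theorem \ref{main}(3) do exist. For $N=2$ and $a=b=\kappa=1$, the $R_\lambda$ are the normalized characters of the group of unitary quaternionic $2\times2$ matrices. Then $\Sigma$ consists of the classes of three such matrices with product $I$. Three involutions with product $I$ commute, so they cannot all be conjugate to $\operatorname{diag}(-1,1)$. Hence $(v_1,v_1,v_1)\notin\Sigma$, although this triple lies in $\Gamma_4$ by (\ref{vertices}).
\end{remark}

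\end{document}
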